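# Predicting column generation without deletion is EXPTIME-complete, even for minimum cost flows

Claude

*Autonomous unpublished manuscript*

**Abstract** We study column generation for flow problems in its basic form: the LP restricted to a pool of paths is solved, a shortest path with respect to the dual prices is added, and no path is ever deleted. We prove that it is EXPTIME-complete to decide whether the returned flow uses a given arc. This holds for every polynomial-time tie-breaking rule. It holds already for one commodity in an acyclic network, with polynomially bounded costs, capacities given in binary, and an initial pool consisting of a single arc.

It follows, without any complexity assumption, that no polynomial-time algorithm can always find one of the flows that the method may return. If ties can be broken freely, then deciding whether some run returns a flow using the arc is NEXPTIME-complete.

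**Keywords** column generation · network flows · cutting planes · computational complexity

## 1 Introduction

Column generation is a standard way of solving large flow problems. It goes back to Ford and Fulkerson [8], who priced the columns of the path formulation by shortest path computations. It was generalized by Dantzig and Wolfe [5] and remains in use, see e.g. [10,17]. Bernáth et al. [3] proposed it for finding the social optimum of the MULTIPLAYER MULTICOMMODITY FLOW PROBLEM (MMFP). Their version, described in Section 3.1 of [3], solves the restricted LP to optimality and enlarges the set of columns in each iteration. They show that the pricing step is easy, but do not analyze the run as a whole.

In this paper we determine the complexity of that run. We show that the method can carry out an arbitrary exponential-time computation and report the answer in the flow that it returns. One player with one demand and no contracts is enough, so the result concerns the ordinary MINIMUM COST FLOW PROBLEM, which is solvable in strongly polynomial time [18]. Our instances have small costs and exponentially large capacities, and the method starts from a single feasible path.

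Exponential running times are known for several related methods: the network simplex and successive shortest path algorithms [19], Kelley's cutting plane method [12] on general convex functions [15, Section 3.3], and the double oracle algorithm [20]. Klein and Young [13] gave oracle lower bounds for approximation algorithms of Dantzig–Wolfe type.

A long run may still have an easily predictable outcome, and the work closest to ours concerns the hardness of prediction. Disser and Skutella [6] showed that the network simplex and successive shortest path algorithms implicitly solve NP-hard problems. PSPACE-completeness is known for the Lemke–Howson algorithm [9], for a specially designed simplex pivot rule [1], and for Dantzig's rule on general linear programs [7]. These algorithms work in polynomial space, so their hardness cannot exceed PSPACE. Value iteration with a horizon given in binary is EXPTIME-complete [2], but it computes with exponentially long numbers. In our construction the dual solutions stay short, and the pool of columns serves as an exponentially large memory.

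The remainder of this section fixes the algorithm. In Section 2 we describe networks whose restricted dual solutions have an explicit form, and show that on suitable such networks column generation learns rules in an order of priority. The construction was suggested by the contractual arcs of [3], whose lengths depend on dual prices arising elsewhere. We imitate this effect within a single network. Section 3 builds a clock and a memory from the rules. Section 4 contains the two completeness theorems and the unconditional lower bound.

### 1.1 Definitions and notation

An *instance* consists of a digraph $D=(V,A)$, non-negative rational costs $c$ and capacities $u$, a demand $d$ from $s$ to $t$, and an initial *pool* of $s$-$t$ paths. Parallel arcs are allowed. For a pool $\mathcal Q$, the *restricted LP* is

$$\min\Big\{\sum_{P\in\mathcal Q}c(P)x_P:\ x\ge0,\ \ \sum_{P\in\mathcal Q}x_P\ge d,\ \ \sum_{P\in\mathcal Q:\,a\in P}x_P\le u_a\ \ \forall a\in A\Big\}, \tag{1}$$

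and its dual is

$$\max\Big\{dz-\sum_{a\in A}u_ay_a:\ y,z\ge0,\ \ z\le c(P)+y(P)\ \ \forall P\in\mathcal Q\Big\}. \tag{2}$$

Here $c(P)$ and $y(P)$ are sums over the arcs of $P$. We require (1) to be feasible for the initial pool. For one commodity, the method of [3] is the following.

**Column generation**

*Step 1.* Choose an optimal solution $(y,z)$ of (2).

*Step 2.* Choose a shortest $s$-$t$ path $P$ with respect to $c+y$.

*Step 3.* If $c(P)+y(P)<z$, then add $P$ to $\mathcal Q$ and go to Step 1. Otherwise return the flow given by an optimal solution of (1).

A *run* is any sequence of choices allowed by these steps. Every added path is new, so every run is finite, and it returns a minimum cost flow. A *polynomial-time tie-breaking rule* makes the choices deterministically, in time polynomial in the size of the instance and the current pool.

We call an instance *basic* if $D$ is acyclic, the costs are positive integers, the capacities and the demand are powers of two, and the initial pool consists of a single arc $st$. All numbers are given in binary.

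## 2 Dual solutions and their interpretation

### 2.1 Ranked networks

**Definition 1** A *ranked network* is an acyclic digraph with nodes $s$ and $t$, a rational *profit* $w_a$ of either sign on each arc, and distinguished arcs $e_1,\dots,e_r$ called *bottlenecks*. There is at least one $s$-$t$ path, and every such path contains a bottleneck. The *rank* of $e_i$ is $i$. The *lowest bottleneck* of a path is the one of smallest rank.

A ranked network defines an instance as follows. Add an arc $st$ of profit $0$, called the *bypass*, and let it form the initial pool. The demand is $d=2^{r+1}$. The capacity of $e_i$ is $2^i$, and every other arc has capacity $2d$. Take a topological numbering $\pi$ of the nodes and a positive integer $K$ larger than every profit, and let

$$c_{vv'}=K(\pi(v')-\pi(v))-w_{vv'}>0 .$$

Then $c(P)=Z-w(P)$ for every $s$-$t$ path $P$, where $Z$ is the cost of the bypass. Multiplying the costs by a common denominator gives a basic instance. This only rescales the dual solutions, so we work with the unscaled costs.

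Rapidly growing objective coefficients are a familiar way to make an LP evaluate a circuit, see e.g. [14]. Here the capacities play this role in (2).

**Lemma 1** *For every pool $\mathcal Q$ containing the bypass, (2) has a unique optimal solution. In this solution $z=Z$, the vector $y$ vanishes outside the bottlenecks, and for $i=r,r-1,\dots,1$,*

$$y(e_i)=\max\big(\{0\}\cup\{w(P)-y(P\setminus\{e_i\}):\ P\in\mathcal Q\text{ has lowest bottleneck }e_i\}\big). \tag{3}$$

*Proof* The right-hand side of (3) involves only bottlenecks of higher rank. Thus $y$ is well defined, and $(y,Z)$ is feasible for (2).

Let $I=\{i:y(e_i)>0\}$, and for $i\in I$ let $P_i$ attain the maximum in (3). In increasing order of $i\in I$, send

$$x_i=2^i-\sum\{x_k:\ k\in I,\ k<i,\ e_i\in P_k\}$$

units along $P_i$. Since $\sum_{k<i}2^k<2^i$, induction gives $0<x_i\le2^i$. Send the remaining $d-\sum_{i\in I}x_i>0$ units along the bypass.

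A path $P_k$ can contain $e_i$ only if $k\le i$. Hence this flow saturates the bottlenecks indexed by $I$ and leaves slack on all other arcs. By complementary slackness, both solutions are optimal.

Every optimal dual solution is complementary to this flow. It therefore vanishes outside $\{e_i:i\in I\}$, and it has $z=Z$ because the bypass is used. It also satisfies $y(P_i)=w(P_i)$ for $i\in I$. This system is triangular with unit diagonal, which proves uniqueness. □

We define the *violation* of a path by

$$\operatorname{viol}(P)=w(P)-y(P).$$

Each iteration adds a path of maximum violation, provided that this maximum is positive. Paths in the pool have violation at most $0$. If $y(e_i)>0$, then some pool path with lowest bottleneck $e_i$ has violation exactly $0$.

### 2.2 Rule systems

**Definition 2** A *rule system* has a finite, linearly ordered set of *variables*, two of which are designated as *outputs* $g_0$ and $g_1$. Each variable $g$ has a rational *bonus* $B_g\in[0,17]$ and a *table*, which is an acyclic digraph with a source and a sink $t_g$. An arc of this table is of one of two kinds.

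- A *plain* arc has a constant non-negative rational penalty.
- A *reading* arc specifies a variable $h>g$ and a *threshold* $\rho\in\{0,16\}$.

A *rule* of $g$ is a path from the source to the sink of its table.

Given a set of *learned* rules, we define the *values* $Y_g$ in decreasing order of the variables. An arc reading $h$ with threshold $\rho$ has penalty $\max(0,Y_h-\rho)$. The *yield* of a rule of $g$ is $B_g$ minus the sum of its penalties. The value $Y_g$ is the maximum of $0$ and the yields of the learned rules of $g$.

### 2.3 Realization by a network

We want the values of a rule system to appear as dual prices. To transfer a price from one arc to another we need additional paths through these arcs. With only one commodity, these paths can be recombined with the rules wherever they meet. The profits below keep the violations of all such recombinations small.

Take disjoint copies of the tables and identify their sources into a node $s$. The profit of a plain arc is minus its penalty. Replace each arc reading $h$ by a path of three arcs of profit $0$. The middle arc $f=f^-f^+$ is a bottleneck, called a *copy* of $h$, and $\rho_f$ denotes its threshold. Number the $F$ copies in a topological order, and let $\theta_f=9-i/(F+1)$ for the $i$th one. Thus $8<\theta_f<9$, and $\theta_f$ strictly decreases along every path of a table.

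Add nodes $t$, $v^*$, $v_o$, a node $v_g$ for each variable $g$, and the following arcs.

| Arc | Profit | Bottleneck | Added for |
|---|---|---|---|
| $sv^*$ | $50$ | no | |
| $e^*=v^*t$ | $0$ | yes | |
| $e_g=t_gt$ | $B_g$ | yes | each variable $g$ |
| $e'_g=sv_g$ | $0$ | yes | each variable $g$ |
| $v_gt_g$ | $50-B_g$ | no | each variable $g$ |
| $v_hf^-$ | $50-\rho_f-\theta_f$ | no | each copy $f$ of $h$ |
| $f^+v^*$ | $50+\theta_f$ | no | each copy $f$ |
| $a_b=v_{g_b}v_o$ | $49$ | no | $b=0,1$ |
| $o=v_ot$ | $0$ | yes | |

This digraph is acyclic. The bottleneck $e^*$ has the highest rank. Next, for each variable $g$ in decreasing order, come $e_g$, then $e'_g$, then the copies of $g$. The bottleneck $o$ has rank $1$. We call this ranked network the *realization* of the rule system.

The only arc leaving $f^-$, and the only arc entering $f^+$, is $f$. Hence the following is a complete list of the $s$-$t$ paths other than the bypass.

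- *Setup paths.* The path $S^*=(s,v^*,t)$ has profit $50$ and lowest bottleneck $e^*$. The path $S_g=(s,v_g,t_g,t)$ has profit $50$ and lowest bottleneck $e'_g$. For a copy $f$ of $h$, the path $S_f=(s,v_h,f^-,f^+,v^*,t)$ has profit $100-\rho_f$ and lowest bottleneck $f$.
- *Rules.* A rule of $g$ followed by $e_g$ has profit at most $17$ and lowest bottleneck $e_g$. We identify the rule with this path, and regard it as learned when it is in the pool.
- *Output paths.* The path $O_b=(s,v_{g_b},v_o,t)$ has profit $49$ and lowest bottleneck $o$.
- *Stray paths*, which are of three types.
  - Type 1 follows a table from $s$, passes a copy $f$, and leaves for $v^*$. Its profit is less than $59$.
  - Type 2 enters a table from $v_h$ at a copy $f$ and follows the table to its sink. Its profit is less than $59-\rho_f$.
  - Type 3 enters a table from $v_h$ at a copy $f$ and leaves for $v^*$ after a later copy.

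A path of type 3 contains every bottleneck of $S_f$ and has smaller profit. Its violation is therefore always smaller than that of $S_f$, and it is never added.

**Lemma 2** *Every run on the realization begins by adding all the setup paths and nothing else. From then on the following statements hold.*

(i) *Every stray path has violation less than $9$. If it contains $e_g$, then its violation is less than $9-y(e_g)$.*

(ii) *Every copy $f$ of $h$ satisfies $y(f)\ge y(e_h)-\rho_f$. Moreover, $\operatorname{viol}(O_b)=y(e_{g_b})-1-y(o)$ for $b=0,1$.*

(iii) *As long as the pool contains no stray path, $y(e_g)=Y_g$ for every $g$, and the violation of a rule of $g$ is its yield minus $Y_g$.*

*Proof* Suppose that only paths of the form $S_f$ have been added. By (3), a missing $S_f$ has violation $100-\rho_f\ge84$. Paths of all other kinds, apart from type 3, have profit less than $59$. So the paths $S_f$ are added first.

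Suppose next that the pool consists of the bypass, all paths $S_f$, and some other setup paths. Then $y(e_g)=0$ and $y(e^*),y(e'_g)\in\{0,50\}$, and every missing setup path has violation $50$. For each copy $f$ of $h$, the constraint of $S_f$ gives

$$y(e'_h)+y(f)+y(e^*)\ge100-\rho_f. \tag{4}$$

Thus both $y(f)+y(e^*)$ and $y(e'_h)+y(f)$ are at least $34$, so stray paths of types 1 and 2 have violation less than $25$. Rules and output paths have profit at most $49$. Hence the remaining setup paths are added next.

Now consider any later pool. The only path with lowest bottleneck $e^*$ is $S^*$, so $y(e^*)=50$. This proves (i) for type 1. Inequality (4) becomes

$$y(e'_h)+y(f)\ge50-\rho_f, \tag{5}$$

which proves (i) for type 2, the only type containing an arc $e_g$. Paths of type 3 have negative violation.

The arc $e_g$ is the lowest bottleneck only of rules and of stray paths of type 2. If $y(e_g)>0$, then one of these has violation $0$, so $y(e_g)\le17$. The arc $e'_g$ is the lowest bottleneck only of $S_g$, so $y(e'_g)=50-y(e_g)$. Together with (5), this gives (ii).

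If the pool contains no stray path, then $S_f$ is its only member with lowest bottleneck $f$. Hence $y(f)=\max(0,y(e_h)-\rho_f)$. Formula (3) for $e_g$ now coincides with the definition of $Y_g$, and (iii) follows by induction in decreasing order of the variables. □

## 3 Calculating with the pool

### 3.1 Marking programs

By (3), a dual price depends only on the pool and on prices of higher rank. We therefore need a model of computation that never feeds the contents of its memory back into its control. The following one is a succinct variant of the greedy maximal independent set procedure, whose P-completeness is due to Cook [4].

A *cell* is a pair $(\beta,\alpha)$, where $\beta\in\{1,2,3\}$ is its *bank* and $\alpha\in\{0,\dots,2^n-1\}$ is its *address*. We assume $n\ge1$.

**Definition 3** A *marking program* is a Boolean circuit that computes a set $\Pi(\tau)$ of cells for each *time* $\tau\in\{0,\dots,2^n-1\}$. This set has at most one cell in each bank. Its cells with address $\tau$ are called *targets*, and every non-empty $\Pi(\tau)$ contains a target.

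An *execution* starts with no marked cells and goes through the times in increasing order. If $\Pi(\tau)$ is non-empty and has no marked cell, then $\tau$ *fires* and one of its targets is marked. Otherwise nothing happens.

Two distinct times $\tau_0,\tau_1$ with non-empty sets are specified, and exactly one of them must fire in each execution. The *result* of the execution is $b$ if $\tau_b$ fires.

**Lemma 3** *Let $L$ be a language in NEXPTIME. From a word $\omega$ one can construct in polynomial time a marking program that has an execution with result $1$ if and only if $\omega\in L$. If $L$ is in EXPTIME, then the program can be chosen with at most one target at each time, so that its execution is unique.*

*Proof* We use the standard tableau construction, see [16, Section 20.1]. It gives a circuit with gates $0,\dots,G-1$, where $G\le2^{\mathrm{poly}(|\omega|)}$, with the following properties.

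- Each gate is a free input, the constant true, the negation of an earlier gate, or the conjunction of two earlier gates.
- The number $G$, and the type and inputs of any given gate, are computable in time polynomial in $|\omega|$.
- The last gate can be made true if and only if $\omega\in L$.
- If $L$ is in EXPTIME, then no free inputs are needed.

Append a gate $G$ that negates gate $G-1$, and take the least $n$ with $2^n\ge3G+3$. To gate $k$ we assign the cells

$$U_k=(2,3k),\qquad W_k=(3,3k+1),\qquad C_k=(1,3k+2),$$

and we define $\Pi$ as follows. All other sets $\Pi(\tau)$ are empty.

| Gate $k$ | $\Pi(3k)$ | $\Pi(3k+1)$ | $\Pi(3k+2)$ |
|---|---|---|---|
| $i\wedge j$ | $\{C_i,U_k\}$ | $\{C_j,W_k\}$ | $\{U_k,W_k,C_k\}$ |
| $\neg i$ | $\{C_i,U_k\}$ | $\{U_k,W_k\}$ | $\{W_k,C_k\}$ |
| true | $\emptyset$ | $\emptyset$ | $\{C_k\}$ |
| free input | $\emptyset$ | $\emptyset$ | $\{C_k,(2,3k+2)\}$ |

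A cell can be marked only at the time equal to its address. A unique target gets marked exactly when all the other cells of its set are unmarked. For a free input, the execution chooses whether to mark $C_k$. By induction, $C_k$ is marked if and only if gate $k$ is true under these choices.

Time $\tau_0=3G$ fires if and only if gate $G-1$ is false, and time $\tau_1=3G+1$ fires if and only if it is true. Finally, $\Pi$ is computable in polynomial time, so a circuit for it can be constructed in polynomial time. □

### 3.2 The rule system of a program

Fix a marking program. A *test* of a variable $h$ is a path of two arcs, both reading $h$ with threshold $0$. A *toll* for $h$ is a single arc reading $h$ with threshold $16$. We list the variables in decreasing order.

**Clock bits $x_n,\dots,x_0$.** Let $\eta=1/(n+1)$. The bonus of $x_j$ is $12-j\eta$. For $j<n$, its table is a series of sections, one for each $l=j+1,\dots,n$. Section $l$ consists of a test of $x_l$ in parallel with a plain arc of penalty $\eta^2$. The table of $x_n$ is one plain arc of penalty $0$.

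**Gates.** Take a polynomial-size circuit of NOR gates whose inputs $x_0,\dots,x_{n-1}$ are the bits of a time $\tau$, and which includes the following gates:

- $\kappa(\beta,i,v)$, which is false exactly when $\Pi(\tau)$ has a cell in bank $\beta$ whose address has $i$th bit $v$;
- $p(\beta)$, which is false exactly when $(\beta,\tau)\in\Pi(\tau)$;
- $q(b)$, which is false exactly when $\tau=\tau_b$.

Every gate is a variable with bonus $17$, placed below its inputs in the order. Its table is a single path that tests each of its inputs.

**Memory $m$.** The bonus is $14$. The table has three parallel branches, one for each bank. Branch $\beta$ consists of a toll for $p(\beta)$ followed by sections $i=0,\dots,n-1$. Section $i$ is a test of $\kappa(\beta,i,0)$ in parallel with a test of $\kappa(\beta,i,1)$. A rule of $m$ chooses a bank and $n$ bits, so we identify the rules of $m$ with the cells.

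**Outputs $g_0,g_1$.** The bonus of $g_b$ is $16$, and it has two rules. The *detecting rule* tests $x_n$, $q(b)$ and $m$. The *closing rule* is one plain arc of penalty $6$.

Call a variable *low* if its value is $0$, and *high* if its value is in $[10,17]$. Call a rule *enabled* if all the variables that it tests are low.

By induction in decreasing order, every variable is low or high. Indeed, a test of a high variable costs at least $20$, so a rule that is not enabled has negative yield. A gate has value $0$ or $17$, so a toll costs $0$ or $1$. Since $n\eta^2<\eta$, the enabled rules have the following yields.

| Enabled rule | Yield |
|---|---|
| gate rule | $17$ |
| detecting rule | $16$ |
| memory rule | $13$ or $14$ |
| rule of $x_j$ | in $(12-(j+1)\eta,\ 12-j\eta]\subseteq(11,12]$ |
| closing rule | $10$ |

In particular, a variable is high if and only if one of its learned rules is enabled.

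Call a rule *ready* if it is enabled and its variable is low. Suppose that the setup paths have been added and the pool has no stray path. Lemma 2 then gives the following.

(∗) *The violation of a ready rule equals its yield. Every other rule has violation at most $7$, every stray path has violation less than $9$, and $\operatorname{viol}(O_b)=Y_{g_b}-1-y(o)\le15$.*

### 3.3 Analysis of the runs

Write a number $\sigma\in\{0,\dots,2^n-1\}$ with bits $0,\dots,n$, and let $j$ be the position of its lowest zero. Let $R_\sigma$ be the rule of $x_j$ that tests exactly those $x_l$, $l>j$, for which bit $l$ of $\sigma$ is zero. In particular, $R_{2^n-1}$ is the only rule of $x_n$.

**Lemma 4** *Let $0\le\tau<2^n$, and suppose that the learned clock rules are $R_0,\dots,R_{\tau-1}$. Then $x_j$ is high if and only if bit $j$ of $\tau$ is $1$. Moreover, $R_\tau$ is ready, and its yield is larger than that of every other ready clock rule.*

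*Proof* We use downward induction on $j$. Suppose that bit $j$ of $\tau$ is $1$. Let $\sigma$ agree with $\tau$ above position $j$, have a zero at $j$, and have ones below it. Then $\sigma<\tau$, and $R_\sigma$ is an enabled rule of $x_j$. Hence $x_j$ is high.

Suppose that bit $j$ of $\tau$ is $0$, and let $R_\sigma$ be a learned rule of $x_j$. If $\sigma$ agreed with $\tau$ above $j$, then we would have $\sigma\ge\tau$. So their highest differing position is some $l>j$, where $\sigma$ has a zero and $\tau$ has a one. Then $R_\sigma$ tests the high variable $x_l$. No learned rule of $x_j$ is enabled, so $x_j$ is low.

The yield intervals of the clock bits are disjoint and decrease with $j$. The best ready clock rule therefore belongs to the lowest zero of $\tau$. Among the enabled rules of that variable, $R_\tau$ is the only one with the fewest plain arcs. □

*Epoch* $\tau$ is the part of a run, after the setup paths, during which the learned clock rules are $R_0,\dots,R_{\tau-1}$.

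**Proposition 1** *Every run passes through the epochs $0,\dots,2^n-1$ and then has $R_{2^n-1}$ in its pool. Up to this point it adds no stray path and no closing rule. The memory rules learned in these epochs are the cells marked by an execution of the program, and every execution arises from some run. If the result of the execution is $b$, then at this point the pool contains $O_b$ but not $O_{1-b}$.*

*Proof* We proceed by induction on $\tau$. Assume that epoch $\tau$ starts with no stray path or closing rule in the pool, and that the learned memory rules are the cells marked before time $\tau$ in an execution. Assume also that, for each $b$, the detecting rule of $g_b$ and the path $O_b$ are both in the pool if $\tau_b$ has fired, and are both absent otherwise.

Throughout the epoch $R_\tau$ has violation larger than $11$, by Lemma 4 and (∗). Thus the run does not stop. It adds no stray path, no closing rule, no rule that is not ready, and no clock rule other than $R_\tau$. Since runs are finite, the epoch ends with the addition of $R_\tau$. Note also that $O_b$ has negative violation while no rule of $g_b$ is learned.

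A ready gate rule has violation $17$, which is larger than that of any path of another kind. So the epoch begins by adding gate rules until none is ready. At that moment each gate is high exactly when all its inputs are low. Hence the gates have their correct truth values for time $\tau$, with high representing true. They keep these values for the rest of the epoch, since they depend only on the learned clock and gate rules.

The enabled memory rules are now precisely the cells of $\Pi(\tau)$. The targets have yield $14$, and the other cells have yield $13$. There are three cases.

1. *The set $\Pi(\tau)$ is empty.* No memory rule is enabled. Neither detecting rule is enabled, because $\tau\ne\tau_0,\tau_1$. The next path is $R_\tau$.

2. *The set $\Pi(\tau)$ contains a marked cell.* Then $m$ is high, so no memory rule or detecting rule is ready. The next path is again $R_\tau$.

3. *Time $\tau$ fires.* Then $m$ is low. If $\tau=\tau_b$, the detecting rule of $g_b$ is ready, and it is added with violation $16$. As $\tau_{1-b}$ has not fired, the pool has no output path, so $y(o)=0$. Thus $O_b$ is added next, with violation $15$. If $\tau\ne\tau_0,\tau_1$, then neither detecting rule is enabled and these two steps do not occur.

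   In either event, the paths of maximum violation are now exactly the targets of $\Pi(\tau)$, and the run may add any one of them. This makes $m$ high, and $R_\tau$ follows.

In each case the epoch performs one step of an execution, and every possible step can occur. The induction hypothesis is preserved. □

After the last epoch the method has not yet found an optimal flow. It may go on to add stray paths, and then Lemma 2(iii) no longer applies. We show that the recorded answer survives.

**Proposition 2** *If the execution belonging to a run has result $b$, then the run never adds $O_{1-b}$. The returned flow is positive on $a_b$ and zero on $a_{1-b}$.*

*Proof* Consider the iterations after $R_{2^n-1}$ has been added. This path has profit larger than $11$, and its only bottleneck is $e_{x_n}$. Hence $y(e_{x_n})>11$ from now on. By Lemma 2(ii), every copy $f$ of $x_n$ has $y(f)>11$. Each detecting rule contains two such copies, so its violation stays negative.

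Let $g$ be one of the outputs. The paths with lowest bottleneck $e_g$ are its two rules and some stray paths. Lemmas 1 and 2(i) give two facts.

- If the pool contains neither the closing rule of $g$ nor a stray path, then $y(e_g)=0$.
- If the pool contains the closing rule of $g$, then $y(e_g)=10$. Indeed, $y(e_g)\ge10$, so no stray path through $e_g$ has violation $0$, and the maximum in (3) is attained by the closing rule.

Suppose that a closing rule is missing and the pool has no stray path. Then the missing rule has violation $10$, stray paths have violation less than $9$, and output paths have violation at most $9$. Consequently both closing rules are added before any stray path, before $O_{1-b}$, and before the run stops.

From then on $y(e_{g_0})=y(e_{g_1})=10$, whatever else is added. By Lemma 2(ii), both output paths have violation $9-y(o)$. Since $O_b$ is in the pool, $y(o)\ge9$. Thus $O_{1-b}$ is never added.

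At termination $y(o)>0$, so every optimal solution of (1) saturates $o$. The only pool path through $o$ is $O_b$, which contains $a_b$. No pool path contains $a_{1-b}$. □

## 4 Results on column generation

### 4.1 EXPTIME-completeness

**Theorem 1** *Let $L$ be a language in EXPTIME. From a word $\omega$ one can construct in polynomial time a basic instance with costs bounded by $O(|A|^3)$, an arc $a$ and a path $O$, with the following properties.*

- *If $\omega\in L$, then every run adds $O$ and returns a flow that is positive on $a$.*
- *If $\omega\notin L$, then no run adds $O$, and every run returns a flow that is zero on $a$.*

*Hence, for every polynomial-time tie-breaking rule, it is EXPTIME-complete to decide whether column generation without deletion returns a flow using a given arc. The same holds for deciding whether it ever adds a given path.*

*Proof* Take the program with a unique execution from Lemma 3, its rule system from Section 3.2, and the instance defined by the realization of this system. Let $a=a_1$ and $O=O_1$. The two properties follow from Propositions 1 and 2.

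The network has polynomial size, and each capacity has $O(|A|)$ bits. The profits are less than $60$ in absolute value and have common denominator $(n+1)^2(F+1)$. The clock alone has $\Omega(n^2)$ arcs, so this denominator is $O(|A|^2)$. With $K=60$, the scaled costs are positive integers bounded by $O(|A|^3)$.

For membership in EXPTIME, observe that any instance has at most $2^{|A|}$ paths. This bounds both the size of the pool and the number of added paths, so the run can be simulated in exponential time. □

Since Theorem 1 applies to all runs, an algorithm that tries to imitate the method gains nothing from choosing its own way of breaking ties.

**Corollary 1** *Consider the task of finding, for a basic instance of size $N$, the arc values of a flow that some run returns. There is a constant $\delta>0$ such that no deterministic algorithm solves this task in time $O(2^{N^\delta})$. It cannot be solved in polynomial space unless PSPACE = EXPTIME.*

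*Proof* By the time hierarchy theorem [11], some language $L$ in EXPTIME cannot be decided in time $O(2^k)$ on words of length $k$. The instances of Theorem 1 for $L$ have size at most $k^C$, for a constant $C$ and all large $k$. Any solution of the task decides $L$ by its value on $a$. For $\delta=1/(2C)$, an algorithm as in the statement would decide $L$ in time $O(2^{\sqrt k})$, a contradiction.

In the same way, a polynomial-space algorithm for the task would put every language of EXPTIME in PSPACE. □

**Remark.** The instances of Theorem 1 have optimal flows through $a_0$ as well as through $a_1$. To see this, apply the proof of Lemma 1 to the pool of all paths, where both output paths have violation $0$. The hard problem is to tell which kind of optimum the method selects.

**Remark.** Theorem 1 remains true if the $k$ shortest paths are added in each iteration, for a fixed $k$. Put $\lceil\log_2k\rceil$ consecutive pairs of parallel arcs of profit $0$, none of them bottlenecks, in front of the ranked network. Every path then has at least $k$ versions with the same profit and bottlenecks, so all added paths have maximum violation. For a program with at most one target at each time, none of our arguments depends on how many such paths are added at once.

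**Remark.** Relaxing the capacity constraints gives the Lagrangian function

$$\mathcal L(y)=d\,\min_P\,(c(P)+y(P))-\sum_{a\in A}u_ay_a .$$

Problem (2) maximizes the model of $\mathcal L$ in which the minimum is restricted to $\mathcal Q$. Thus our runs are also the runs of Kelley's method [12] on $\mathcal L$, started with the cut of the bypass and using shortest paths as cuts. Deciding whether it generates a given cut is therefore EXPTIME-complete as well.

### 4.2 NEXPTIME-completeness

**Theorem 2** *It is NEXPTIME-complete to decide whether some run of column generation without deletion returns a flow using a given arc. This holds even for basic instances with costs bounded by $O(|A|^3)$.*

*Proof* Let $L$ be in NEXPTIME, and apply the construction of Theorem 1 to the program given by Lemma 3. By Proposition 1, each run determines an execution, and each execution arises from a run. By Proposition 2, some run returns a flow using $a_1$ if and only if some execution has result $1$. This proves hardness.

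For membership, guess the sequence of added paths, which has length at most $2^{|A|}$. For each of its members, check that the current problem (2) has an optimal solution for which this path is a shortest one and has length less than $z$. For the last pool, check that some optimal solution of (2) satisfies the constraints of all paths, and that some optimal solution of (1) uses the given arc. Each check amounts to solving linear programs of at most exponential size. □

**Remark.** The path formulation of MMFP in [3], with linear multipliers and a given feasible initial pool, also has at most exponentially many columns. The membership arguments therefore apply to it, and both completeness results hold for the column generation algorithm for general MMFP.

**Remark.** The proofs use exponentially large capacities and the retention of columns. We do not know the complexity of prediction when the capacities are also polynomially bounded. An implementation that keeps polynomially many columns, and otherwise works in polynomial space, can be predicted in PSPACE. Our hardness results do not cover such implementations, or stabilized methods such as the analytic center method also suggested in [3].
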